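# Multicast Topology Inference from Reversible Marks: A Sharp Entropy Criterion for Identical Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an entropy criterion under which a multicast tree with $N$ receivers, of any shape, can be inferred from $O(\log N)$ probes, which is the optimal order. Every logical link is assumed to rewrite the probe's mark independently, by the same known reversible rule. For a finite, irreducible and aperiodic rule, the criterion is that a link add less than one third of the entropy of the mark. One third cannot be raised: above it, some rules need a power of $N$ probes. For marks composed in a countably infinite group, commutative or not, with a symmetric generating link distribution of finite entropy, $O(\log N)$ probes suffice at every noise level. Both upper bounds come from one inequality: at any depth, the receivers below a node determine its mark up to three times the entropy of a single link.

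## 1 Introduction and Motivation

Duffield, Horowitz, Lo Presti and Towsley [6] treat loss, delay and congestion notification as instances of a *mark* that a multicast probe accumulates on its way to the receivers. They prove that the topology can be estimated consistently when marks compose commutatively and admit an increasing, estimable path characteristic. They then compare several kinds of marks by the rate at which the misclassification probability decays.

That rate depends on the tree. To place a router far from the receivers, one needs information about the marks it saw, and each intervening link destroys some. The number of probes may grow like $\log N$ or like a power of $N$, according to whether such information survives [13]. The standard sufficient condition for survival is the Kesten–Stigum bound [7]: on a binary tree, $2\lambda^2>1$, where $\lambda$ is the second eigenvalue of the link's transition matrix. It confines attention to lightly perturbed marks.

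This paper gives a criterion that involves no eigenvalue. Suppose that all logical links independently apply the same known reversible rule, and that every router has at least $b\ge2$ children. Let $H$ be the entropy of a mark, let $h$ be its conditional entropy given the mark one link upstream, and put
$$\kappa=\frac{b+1}{b-1}\le 3 .$$
We prove the following.

* The conditional entropy of a node's mark, given the marks at the receivers below it, is at most $\kappa h$. The depth and the size of the mark space play no role (Theorem 1).
* If $\kappa h<H$, then $n$ probes misclassify the tree with probability at most $3N^5e^{-cn}$, where $c>0$ does not depend on the tree (Theorem 3). This holds for finite irreducible aperiodic rules. It also holds for every symmetric random walk of finite entropy that generates an infinite group. There $H=\infty$, so no noise level produces a transition to polynomial cost.
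* Order $\log N$ probes are necessary, and $\kappa$ is the best constant in both statements, for every $b$ (Theorem 4).

Identical links and reversibility are real restrictions; in particular, packet loss is not reversible. We show that no criterion in terms of $h/H$ survives the removal of either one.

Logarithmic sample bounds are known under the Kesten–Stigum condition for discretized link lengths [5, 18], and an $O(\log^2N)$ bound is known for balanced trees without discretization [16]. Beyond that condition, the logarithmic bounds we know of concern particular rules, namely the random cluster model [17] and the symmetric model with many states [15]. For bounded delays, [2] obtains $O(\log^5N)$. These works allow unknown and unequal link lengths, which we do not. What is new here is that the rule is otherwise arbitrary. Theorem 1 for groups is related to the localization of integer height functions on trees [9], but it needs neither convexity nor commutativity.

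The number $\kappa$ is familiar in another setting. The inequality $\kappa h\ge H$ is the edge–vertex entropy inequality, which holds for factors of i.i.d. and for processes that can be modelled on random regular graphs [1, 3]. Related free-energy conditions are known to imply survival of information under additional frustration or convexity hypotheses [4, 11]. We know of no earlier proof for all reversible rules, nor of the bound $\kappa h$. Our proof uses a monotone Bethe-type functional, in the spirit of potential functions in coding theory [8]. The extremal example uses secret sharing [19], a source of tree channels in [14]; see [12] for earlier examples beyond the Kesten–Stigum bound. It also borrows the curve matching behind capacity-achieving erasure codes [10].

Section 2 sets up the model, proves the entropy bound and describes the classifier. Section 3 gives instances, and Section 4 bounds the misclassification probability. Section 5 contains the lower bounds, and Section 6 lists what remains open.

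## 2 Framework for Inference from Reversible Marks

We first show that end-to-end measurements retain information about every interior node. We then describe a classifier that uses this information to assemble the tree from its leaves. Logarithms are natural.

**Tree Model.** The logical tree $\mathcal T$ has a source $0$ with one child, and $N\ge2$ receivers at its leaves. The other nodes are *routers*. Each router has at least $b\ge2$ children, where $b$ is a known constant; $b=2$ is always admissible. The source and the receivers are the *terminals*.

With orientation ignored, the terminals are the leaves, and every router has degree at least $b+1$. There are at most $2N$ nodes, and no path has more than $N$ links.

**Reversible Marks.** A probe carries a mark $Y_v$ at node $v$. Different probes are independent, and only the marks at terminals are measured.

**Definition 1** *(i) A **finite scheme** is an irreducible aperiodic transition matrix $K$ on $q\ge2$ marks, whose stationary distribution $\pi$ satisfies $\pi(x)K(x,y)=\pi(y)K(y,x)$. The source draws $Y_0$ from $\pi$. Each link $(u,v)$ independently draws $Y_v$ from $K(Y_u,\cdot)$. We set*
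$$H=-\sum_x\pi(x)\log\pi(x),\qquad h=-\sum_{x,y}\pi(x)K(x,y)\log K(x,y).$$

*(ii) A **group scheme** is a distribution $\mu$ of finite entropy $h$ on a countably infinite group $G$, such that $\mu(g)=\mu(g^{-1})$ and the support of $\mu$ generates $G$. Each link $(u,v)$ sets $Y_v=Y_ux_v$, with the $x_v$ independent and distributed as $\mu$. We set $H=\infty$.*

A scheme can be run on any finite tree, starting from any node. By reversibility, the joint law of the marks does not depend on the starting node. In a group scheme this is true of the ratios $Y_u^{-1}Y_v$. The restriction to a subtree is the scheme run on that subtree.

**Measurements and Equivocation.** The *observation* on a nonempty node set $B$ is $(Y_v)_{v\in B}$ in a finite scheme. In a group scheme it is $(Y_s^{-1}Y_v)_{v\in B}$ for some $s\in B$; different choices of $s$ determine each other.

Let $\mathsf H(A\mid B)$ be the conditional entropy of the observation on $A\cup B$, given that on $B$. It is finite and nonnegative, it does not depend on orientation, and $\mathsf H(u\mid v)=h$ for neighbors $u,v$. Moreover,
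$$\mathsf H(A\cup A'\mid B)=\mathsf H(A\mid B)+\mathsf H(A'\mid A\cup B),\tag{1}$$
$$\mathsf H(A\mid B\cup B')\le \mathsf H(A\mid B),\quad\text{with equality if every path from $A$ to $B'$ meets $B$.}\tag{2}$$
These are the usual rules for a Markov chain indexed by a tree. In a group scheme, apply them to the chain $(Y_s^{-1}Y_v)_v$ with $s\in B$.

**Recovery of Interior Marks.** Write $R(v)$ for the set of receivers below $v$.

**Theorem 1** *In any finite or group scheme, $\mathsf H(v\mid R(v))\le\kappa h$ for every node $v$, including the source.*

A *standard branch of height $k\ge0$* with *top* $v$ consists of a link from $v$ to a node $v'$, and a complete $b$-ary tree of depth $k$ rooted at $v'$. Its *boundary* is its set of $b^k$ deepest nodes.

Attach to $v$ standard branches of heights $k_1,\dots,k_r$, disjoint apart from $v$, and let $S$ be the union of their boundaries. Define the symmetric function
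$$E(k_1,\dots,k_r)=\mathsf H(v\mid S).$$
We write $k^{[j]}$ for $j$ repetitions of $k$, and $e_j(k)=E(k^{[j]})$. The next lemma says that an improvement in one branch is worth more when the other branches are worse.

**Lemma 1** *(i) For any list $\mathbf k$ of heights, possibly empty, $E(\mathbf k,l+1)-E(\mathbf k,l)$ is nonnegative. It does not decrease when an entry of $\mathbf k$ is increased or deleted.*

*(ii) $e_j(k)-e_{j+1}(k)$ is nonnegative and nonincreasing in $j\ge1$.*

**Proof of Lemma 1:** (i) Let $S$ be the union of the boundaries corresponding to $\mathbf k$. In one further branch, let $U$ and $U'$ be the boundaries at heights $l$ and $l+1$. By (1) and (2), the difference is
$$\mathsf H(v\mid S\cup U')-\mathsf H(v\mid S\cup U\cup U')=\mathsf H(U\mid S\cup U')-\mathsf H(U\mid \{v\}\cup U').$$
The left side is nonnegative, and the last term does not involve $S$. Increasing or deleting an entry replaces $S$ by a set $S'$ such that every path from $U$ to $S'$ meets $S$. Hence
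$$\mathsf H(U\mid S\cup U')=\mathsf H(U\mid S\cup S'\cup U')\le \mathsf H(U\mid S'\cup U').$$

(ii) Let $S$ be the union of $j$ boundaries and let $U$ be one more. The difference is $\mathsf H(v\mid S)-\mathsf H(v\mid S\cup U)\ge0$. It equals $\mathsf H(U\mid S)-\mathsf H(U\mid v)$, which does not increase as $S$ grows. ∎

**Proof of Theorem 1:** We may assume that $v$ is not a receiver. Extend the tree below the receivers by complete $b$-ary trees, to a common depth. The extended tree contains a standard branch with top $v$, whose boundary is separated from $v$ by $R(v)$. By (2), it suffices to show that $e_1(k)\le\kappa h$ for all $k$. Put
$$c_k=e_{b+1}(k),\qquad \delta_k=e_1(k+1)-e_b(k),\qquad g_k=E(k^{[b]},k+1)-c_k\ge0 .$$

*Step 1: one link seen from both ends.* Take a link $uv$. Attach $b$ branches of height $j$ at $u$, with joint boundary $S$, and $b$ branches of height $k$ at $v$, with joint boundary $U$. Seen from $u$, the set $U$ is the boundary of a single branch of height $k+1$. Expanding $\mathsf H(\{u,v\}\mid U)$ in both orders gives
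$$\mathsf H(v\mid\{u\}\cup U)=e_b(k)+h-e_1(k+1)=h-\delta_k.\tag{3}$$
Therefore
$$\mathsf H(\{u,v\}\mid S\cup U)=E(j^{[b]},k+1)+h-\delta_k .$$
By reversibility, the same formula holds with $j$ and $k$ exchanged. Taking $j=k+1$ yields
$$\delta_k-\delta_{k+1}=c_{k+1}-E(k^{[b]},k+2).\tag{4}$$

*Step 2: a monotone quantity.* Lemma 1(i) gives $E(k^{[b]},k+2)-E(k^{[b]},k+1)\le g_{k+1}$. With (4), this implies
$$\delta_k-\delta_{k+1}\ge c_{k+1}-c_k-g_k-g_{k+1}.\tag{5}$$
Now raise the $b+1$ arguments of $c_k$ from $k$ to $k+1$, one at a time. By Lemma 1(i), each step adds at least $g_k$, so
$$c_{k+1}-c_k\ge(b+1)g_k.\tag{6}$$
Define $\Lambda_k=c_k/\kappa+\delta_k-g_k$. Since $1-1/\kappa=2/(b+1)$, inequalities (5) and (6) give
$$\Lambda_k-\Lambda_{k+1}\ge\frac{2}{b+1}(c_{k+1}-c_k)-2g_k\ge0 .$$
For $k=0$, the left side of (3) is $c_0$. Thus $\Lambda_0=c_0/\kappa+h-c_0-g_0\le h$, and so $\Lambda_k\le h$ for all $k$.

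*Step 3: from $b+1$ branches to one.* Deleting entries in Lemma 1(i) gives $g_k\le e_1(k+1)-e_1(k)$. Hence
$$0\le e_1(k)-e_b(k)\le\delta_k-g_k .$$
By Lemma 1(ii), $e_b(k)-c_k\le (e_1(k)-e_b(k))/(b-1)$. Consequently
$$e_1(k)\le c_k+\frac{b}{b-1}(\delta_k-g_k)\le\kappa\Lambda_k\le\kappa h.\qquad∎$$

The proof did not use irreducibility, aperiodicity or the assumption that $\mu$ generates $G$.

**Pieces and Joins.** A *piece* is either a single terminal, or a subtree of $\mathcal T$ whose leaves are terminals and whose routers have degree at least $b+1$ in the subtree. One exception is allowed: a single router may have degree $b$, and is then called *deficient*.

The *ports* of a piece are defined as follows. A single terminal is its own port. If there is a deficient router, it is the only port. Otherwise every router of the piece is a port.

A *join* of disjoint pieces $A,B$ is a triple $(u,v,d)$ with $u\in A$, $v\in B$ and $1\le d\le N$. Here $u$ must be a router unless $A$ is a single terminal, and likewise for $v$. The join stands for the tree obtained by connecting $u$ to $v$ with a path of $d$ links. It is *short* if $d\le2$. The *true join* is given by the path that connects $A$ to $B$ in $\mathcal T$.

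**Deterministic Reconstruction.** The algorithm in Figure 1 assembles pieces using a rule $J$ that supplies joins. Choices are made in a fixed order, and the algorithm halts with failure if line 6 finds nothing.

```
1.  Input: the terminals, b, and a rule J(A,B) returning a join
2.  P := the set of one-terminal pieces
3.  while |P| > 1 do
4.      if J(A,B) = (u,v,1) for some A,B in P, with u or v a port
5.          replace A,B by their union with the link uv
6.      else find A_1,...,A_b in P with ports u_1,...,u_b such that
                J(A_i,A_j) = (u_i,u_j,2) for all i < j
7.          replace them by their union with a new router
                adjacent to u_1,...,u_b
8.  enddo
9.  Output: the remaining piece, rooted at the source
```

Figure 1: Piece Grouping Algorithm (PG).

**Theorem 2** *If $J$ returns true joins, then* PG *reconstructs $\mathcal T$.*

**Proof of Theorem 2:** We first check that $P$ remains a collection of disjoint pieces. Line 5 adds a link of $\mathcal T$ and leaves at most one deficient router.

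In line 6, the ports are pairwise at distance two in a tree, so they have a common neighbor $w$. It lies outside $A_1,\dots,A_b$. It lies in no other piece either, since line 4 would then have applied. So line 7 produces a piece, with $w$ as its only deficient router.

It remains to show that a step is always available. Contract each member of $P$ to a point. Uncontracted nodes have degree at least $b+1$, so all leaves of the resulting tree are pieces. The single link leaving such a piece starts at a port, because a deficient router must have a link outside its piece.

Root the contracted tree at a leaf, and consider the parent of a deepest leaf. If the parent is a piece, the condition in line 4 holds. Otherwise it has at least $b$ children, all of them leaves, and they satisfy the condition in line 6. The final piece contains all terminals, so it is $\mathcal T$. ∎

**Reconstruction from Measurements.** Each join of $A$ and $B$ determines a distribution for the observation on the terminals of $A\cup B$. Given $n$ probes, let $J^{(n)}(A,B)$ be a join of maximum likelihood. Let $\mathcal T^{(n)}$ be the output of PG with this rule.

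The likelihood is computed by passing vectors of conditional probabilities along links and multiplying them at routers. This multiplication takes the place of the aggregation operation of [6]. For a finite scheme it costs $O(Nq^2)$ arithmetic operations per probe and join, so the classifier runs in polynomial time for fixed $b$.

**Theorem 3** *Consider a known finite scheme with $\kappa h<H$, or any known group scheme. There is $c>0$, depending only on the scheme and on $b$, such that for every tree $\mathcal T$ of the model*
$$\mathsf P[\mathcal T^{(n)}\ne\mathcal T]\le 3N^5e^{-cn}.$$
*Thus $O(\log(N/\delta))$ probes give misclassification probability at most $\delta$.*

The proof is in Section 4.

## 3 Instances of Reversible Marking

We take $b=2$, so that $\kappa=3$.

### 3.1 Sparse Rewriting Rules

Let the marks be the vertices of a connected, non-bipartite, $s$-regular graph on $q$ vertices, and let each link move the mark to a random neighbor. Then $h=\log s$ and $H=\log q$. Theorem 3 applies whenever $q>s^3$, whatever the graph. This includes Ramanujan graphs, for which $|\lambda|\le2\sqrt{s-1}/s$ and the Kesten–Stigum condition fails once $s\ge7$.

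### 3.2 Noncommuting Marks

The marks may be reduced words, invertible integer matrices, or elements of any other countably infinite group. Theorem 3 applies to every symmetric generating $\mu$ of finite entropy. In particular it applies to $\mu^{*m}$ for every $m$, on the subgroup that its support generates. Adding noise in this way changes only the constant in front of $\log N$.

By Jensen's inequality, Theorem 1 also shows that such a branching random walk remembers its origin. Given the genealogy and the positions in any one generation, a translation-equivariant estimator finds the starting point exactly with probability at least $e^{-3h}$.

### 3.3 Delay

Let the links have independent integer delays with a common, known, nonconstant distribution of finite entropy. The difference of two probes is a group scheme on an infinite subgroup of $\mathbb Z$. Hence $O(\log N)$ probes suffice. The delay distribution need not be symmetric, bounded or of finite mean.

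### 3.4 Randomly Assigned Link Rules

Theorem 1 also gives an averaged statement for unknown, unequal links. Suppose each link draws its rule once, independently and with the same probabilities, from a list of $L$ finite schemes. Suppose these share one stationary distribution and have link entropy at most $h$.

The $n$-tuple of marks of $n$ probes then evolves by a single reversible rule, of link entropy at most $nh+\log L$. So the conditional entropy of a node's $n$ marks is at most $3(nh+\log L)$, even though the assignment is hidden. We do not claim Theorem 3 in this setting.

## 4 Misclassification Analysis

We first convert Theorem 1 into a statistic that is sensitive to a single additional link. We then use it to separate joins.

**Coincidence of Guesses.** Consider a standard branch of height $k$ with top $v$ and first link $vv'$. Its *guess* $\hat Y$ is a sample from the conditional distribution $\eta$ of $Y_v$, given the observation on the boundary. In a group scheme, we sample the ratio $Y_s^{-1}Y_v$ for a boundary node $s$ and multiply it on the left by $Y_s$. The proof of Theorem 1 gives
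$$\mathsf E[-\log\eta(Y_v)]=e_1(k)\le\kappa h.\tag{7}$$

Attach two standard branches of height $k$ to the ends of a path of $D\ge0$ links. Let $r(D)$ be the probability that their guesses, sampled independently, coincide.

**Lemma 2** *Under the conditions of Theorem 3 there is $\theta>0$, independent of $k$, such that $r(2)-r(D)\ge\theta^2/2$ for all $D\ge3$.*

**Proof of Lemma 2:** In a finite scheme, put
$$f_y(x)=\mathsf P[\hat Y=y\mid Y_v=x],\qquad f'_y(x)=\mathsf P[\hat Y=y\mid Y_{v'}=x].$$
Then $f_y=Kf'_y$ and $r(D)=\sum_y\langle f_y,K^Df_y\rangle_\pi$.

In a group scheme, let $\alpha$ and $\alpha'$ be the laws of $Y_v^{-1}\hat Y$ and $Y_{v'}^{-1}\hat Y$, and define $Kf=\mu*f$ on $\ell^2(G)$. Then $\alpha=K\alpha'$ and $r(D)=\langle\alpha,K^D\alpha\rangle$.

In both cases $K$ is a self-adjoint contraction. Since $\sum_y\|f'_y\|_\pi^2\le1$ and $\|\alpha'\|_2^2\le1$, the spectral theorem gives
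$$r(D)=\int_{-1}^1\lambda^{D+2}\,d\sigma(\lambda)\tag{8}$$
for a positive measure $\sigma$ of mass at most one. We claim that
$$r(0)-r(2)=\int\lambda^2(1-\lambda^2)\,d\sigma\ge\theta\tag{9}$$
for some $\theta>0$ independent of $k$.

*Finite schemes.* The $\pi$-mean of $f_y$ is $\pi(y)$. By (7) and Jensen's inequality,
$$\sum_yf_y(y)=\mathsf E\,\frac{\eta(Y_v)}{\pi(Y_v)}\ge e^{H-\kappa h}>1 .$$
Let $\lambda_*<1$ be the norm of $K$ on functions of mean zero, and let $\pi_*=\min_x\pi(x)$. We have $\mathsf{Var}_\pi f_y\ge\pi_*(f_y(y)-\pi(y))^2$. Therefore
$$r(0)-r(2)\ge(1-\lambda_*^2)\sum_y\mathsf{Var}_\pi f_y\ge(1-\lambda_*^2)\frac{\pi_*}{q}\left(e^{H-\kappa h}-1\right)^2=:\theta .$$

*Group schemes.* By (7) and Jensen's inequality, $\alpha$ has mass at least $e^{-\kappa h}$ at the identity. So $r(0)\ge e^{-2\kappa h}$.

Neither $1$ nor $-1$ is an eigenvalue of $K$ on $\ell^2(G)$. Indeed, the modulus of such an eigenfunction would attain its maximum, and would then be constant on the infinite group $G$. Hence $\|\mu^{*m}\|_2\to0$. Fix $m$ with $\|\mu^{*m}\|_2^2\le e^{-2\kappa h}/2$. Then
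$$r(2m)\le\|\mu^{*2m}\|_\infty\le e^{-2\kappa h}/2 .$$
Since $1-\lambda^{2m}\le m(1-\lambda^2)$, equation (8) gives
$$r(0)-r(2)\ge\frac{r(0)-r(2m)}{m}\ge\frac{e^{-2\kappa h}}{2m}=:\theta .$$

This proves (9). For $D\ge3$, (8), (9) and the Cauchy–Schwarz inequality now give
$$r(2)-r(D)\ge\int\lambda^4(1-|\lambda|)\,d\sigma\ge\frac12\int\lambda^4(1-\lambda^2)\,d\sigma\ge\frac{\theta^2}{2}.\qquad∎$$

**Separation of Joins.** The positivity in (8) depends on the two branches being identical. Actual pieces have different shapes, but they can be made identical by discarding some measurements and simulating others.

**Lemma 3** *Let $(u,v,d)$ and $(u',v',d')$ be distinct joins of pieces $A,B$, at least one of them short. Under the conditions of Theorem 3, their one-probe distributions are at total variation distance at least $\theta^2/2$.*

**Proof of Lemma 3:** Order the joins so that $d\le d'$. Then $d\le2$. Fix $k=2N$.

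Suppose $A$ is not a single terminal. Some component of $A-u$ contains neither $u'$ nor a deficient router. Indeed, if $u$ is deficient, there are at least two components and at most one is excluded. Otherwise there are at least three, and at most two are excluded.

Orient this component away from $u$. Each of its routers has at least $b$ children. Keep exactly $b$ at each router, and continue below the retained terminals by simulating the scheme from their measured marks. This produces the boundary marks of a standard branch with top $u$, of height $k$ or $k+1$ as desired. If $A$ is a single terminal, simulate the whole branch. Do the same in $B$ at $v$, avoiding $v'$.

If $d=2$, use height $k$ on both sides. If $d=1$, use height $k$ at $v$ and height $k+1$ at $u$, and retain from the latter only one sub-branch of height $k$.

Under either join we now have two standard branches of height $k$ attached to the ends of a path. Under the first join the path has length $2$. Under the second it has length
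$$2+(d'-d)+\operatorname{dist}_A(u,u')+\operatorname{dist}_B(v,v')\ge3 .$$
Whether the two guesses coincide is a randomized function of the observation on the terminals of $A\cup B$. By Lemma 2, the probabilities of this event under the two joins differ by at least $\theta^2/2$. ∎

The simulation serves only to prove the bound. The classifier does not perform it.

**Proof of Theorem 3:** Let $P$ and $Q$ be distributions at total variation distance at least $\varepsilon$. For $n$ samples from $P$, the probability that $Q$ has likelihood at least that of $P$ is at most
$$\Big(\sum_z\sqrt{P(z)Q(z)}\Big)^n\le(1-\varepsilon^2)^{n/2}\le e^{-n\varepsilon^2/2}.\tag{10}$$

Consider the run of PG with true joins, which does not depend on the measurements. It involves at most $2N+1$ pieces, and hence at most $3N^2$ pairs. Each disjoint pair has at most $N^3$ joins.

For each such pair, compare the true join with every other join for which at least one of the two is short. By Lemma 3 and (10), the true join has strictly larger likelihood in all these comparisons, except with probability $3N^5e^{-n\theta^4/8}$.

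On that event, $J^{(n)}$ returns the true join whenever the true join is short, and returns no short join otherwise. PG acts only on short joins. By induction on its steps, it therefore follows the run with true joins, and outputs $\mathcal T$ by Theorem 2. Take $c=\theta^4/8$. ∎

## 5 Lower Bounds and Comparison of Schemes

In this section the source's child is the root of a complete $b$-ary tree of depth $D\ge2$, so $N=b^D$. Only the placement of the receivers is unknown. A classifier is *reliable* if it errs with probability at most $1/4$ on every such tree. It may know the scheme.

**Theorem 4** *(i) For every scheme, a reliable classifier needs $\Omega(\log N)$ probes.*

*(ii) For every $\rho>1/\kappa$ there are a finite scheme with $h<\rho H$ and a number $\gamma>0$ such that a reliable classifier needs $\Omega(N^\gamma)$ probes. For this scheme, $\mathsf H(0\mid R(0))\to H$ as $D\to\infty$. Hence $\kappa$ cannot be decreased in Theorem 1 or in Theorem 3.*

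**Proof of Theorem 4(i):** Place the receivers uniformly at random. In each of the $N/b^2$ bottom subtrees of depth two, fix two leaves with different parents.

Condition on the marks at the roots of these subtrees. The events that a pair agrees on a probe are then independent over pairs and probes. Each has probability at least $p\in(0,1)$, where $p=1/q$ in a finite scheme and $p=\|\mu^{*2}\|_2^2$ in a group scheme. So some pair agrees on all $n$ probes, except with probability $\exp(-p^nN/b^2)$.

When this happens, exchanging the two receivers gives a different tree with the same likelihood. The true tree then has posterior probability at most $1/2$. Any classifier therefore succeeds with probability at most $1/2+\exp(-p^nN/b^2)$. Reliability forces $p^nN\le b^2\log4$. ∎

### 5.1 An Extremal Scheme

Choose $\varepsilon\in(0,1)$ with $(b-1+2\varepsilon)/(b+1)<\rho$, an integer $s\ge2b/\varepsilon$, and a prime $Q\ge s$. Fix a set $S$ of $s$ elements of $\mathbb F_Q$.

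A mark is a pair $(j,p)$, where $1\le j\le b$ and $p$ is a polynomial over $\mathbb F_Q$ of degree less than $j$. Put $\pi(j,p)=b^{-1}Q^{-j}$. A link draws four independent *labels*:

* two points $t,t'$, uniform on $S$;
* an integer $j'$, uniform on $\{1,\dots,b\}$;
* a *reset* flag, set with probability $\varepsilon$.

It turns $(j,p)$ into $(j',p')$. If the flag is set, $p'$ is uniform among the polynomials of degree less than $j'$. Otherwise it is uniform among those that satisfy $p'(t')=p(t)$.

**Proof of Theorem 4(ii):** The transition matrix is
$$K\big((j,p),(j',p')\big)=\pi(j',p')\Big(\varepsilon+(1-\varepsilon)\,Q\;\mathsf P[p(t)=p'(t')]\Big).$$
It is strictly positive and reversible. The mean of $j$ is $(b+1)/2$. Given the labels, $p'$ has $j'-1$ free coefficients, or $j'$ after a reset. Hence
$$H=\log b+\frac{b+1}2\log Q,\qquad h\le\log(2bs^2)+\Big(\frac{b-1}2+\varepsilon\Big)\log Q ,$$
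and $h<\rho H$ once $Q$ is large.

Working upward, call a link *live* if it is not reset and at least one of the following holds:

* it ends at a receiver;
* at least $j'$ of its child links are live;
* some live child link has its label $t$ equal to this link's label $t'$.

Condition on the labels of a link and of all links below it. The law of the receivers' marks below the link depends on the incoming mark $(j,p)$ only through $p(t)$. We claim that it does not depend on the incoming mark at all if the link is not live.

This is clear for a reset link. Otherwise, by induction, only the values passed to live child links matter. They are values of $p'$ at no more than $j'-1$ points, all different from $t'$. A uniform polynomial of degree less than $j'$ takes independent uniform values at any $j'$ distinct points. So the joint law of these values does not depend on the prescribed value $p'(t')$, and the claim follows.

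Let $x_k$ be the probability that the first link of a standard branch of height $k$ is live. For a binomial variable $Z$ with parameters $b$ and $x$,
$$\frac1b\sum_{j=1}^b\mathsf P[Z\ge j]=\frac{\mathsf E Z}{b}=x .$$
Consequently
$$x_{k+1}\le(1-\varepsilon)(1+b/s)\,x_k\le(1-\varepsilon/2)\,x_k,$$
and so $x_k\le(1-\varepsilon/2)^k$.

The labels are independent of $Y_0$. By the claim, the mutual information between $Y_0$ and the receivers' marks is at most $x_DH$. This proves that $\mathsf H(0\mid R(0))\to H$.

Finally, take two grandchildren of the top router that have different parents. Form $\mathcal T'\ne\mathcal T$ by exchanging the two branches, of height $D-2$, whose first links end at these nodes. Use the same labels in the exchanged branches of both trees.

If neither first link is live, the receivers' marks in these two branches are independent of each other and of the remaining terminals, with the same laws in both trees. The $n$-probe distributions of $\mathcal T$ and $\mathcal T'$ are therefore at total variation distance at most $2nx_{D-2}$. Reliability requires distance at least $1/2$, so
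$$n\ge\tfrac14(1-\varepsilon/2)^{-(D-2)} .$$
This is $\Omega(N^\gamma)$ with $\gamma=-\log(1-\varepsilon/2)/\log b$. ∎

### 5.2 The Role of the Assumptions

Let the mark be a uniform string of $m$ bits, and consider two rules.

1. Every link deletes the first bit and appends a fresh one. The links are identical but not reversible.
2. A link at depth $i$ redraws bit $i \bmod m$. The links are reversible but not identical.

In both cases $h/H=1/m$, and a receiver's mark is a function of the bits drawn on the last $m$ links of its path. For $D\ge m+2$, the trees $\mathcal T$ and $\mathcal T'$ above therefore have the same distribution. If either assumption is dropped, no positive bound on $h/H$ ensures even identifiability.

## 6 Conclusions

When all logical links apply the same reversible rule, the uncertainty about an interior mark does not accumulate with depth. It stays below $(b+1)/(b-1)$ times the entropy of one link. For a known rule, this gives topology inference from $O(\log N)$ probes for every finite scheme with $h/H<(b-1)/(b+1)$, and for every group scheme. The order $\log N$ and the constant $(b-1)/(b+1)$ are both optimal. The criterion is sufficient but not claimed to be necessary for an individual scheme.

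Three questions remain open: whether the rule can be learned from the same $O(\log N)$ probes, whether logical links may apply it unequal but bounded numbers of times, and for which infinite groups the classifier can be made computationally efficient.
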